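\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dft}{def}

\begin{document}

\baselineskip=17pt

\title[Extensions of cone-convex functions]{On extensions of cone-convex functions and the space $c_0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $K$ be a closed, normal and generating cone in a Banach space $Y$. We ask when every Lipschitz $K$-convex function defined on a closed subspace of a separable Banach space has a continuous $K$-convex extension to the whole space. For separable infinite-dimensional $Y$ this happens if and only if $Y$ is isomorphic to $c_0$ and $K$ has the Riesz decomposition property. For arbitrary $Y$, this extension property together with the existence of directional derivatives of all $K$-convex functions characterizes the spaces $c_0(\Gamma)$ with their usual cones, up to order isomorphism.
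\end{abstract}

\subjclass[2020]{Primary 46B40; Secondary 46A22, 46B03, 52A41}

\keywords{cone-convex function, extension, directional derivative, normal cone, Riesz decomposition property, Sobczyk's theorem}

\maketitle

\section{Introduction}
A real convex function on a linear space has directional derivatives, and a Lipschitz convex function on a subspace of a normed space has a convex extension with the same Lipschitz constant. For functions with values in a Banach space $Y$ which are convex with respect to a cone $K\subset Y$, both facts depend on $Y$ and on $K$.

Directional derivatives exist if $K$ is closed and normal and $Y$ is weakly sequentially complete (see \cite{valadier}). Converse statements were studied in \cite{BL} and by Le\'sniewski \cite{les}, whose theorem says that $Y$ contains no copy of $c_0$ if directional derivatives exist for all closed normal cones. The function constructed in \cite{les} is defined on a half-line. It has no cone-convex extension to the line, since for the cone $-c_0^+$ used there every cone-convex function on a line has one-sided derivatives. (The theorem is not affected: one can apply Lemma \ref{regular} below to the usual cone of $c$.) This leads to the question for which cones extensions exist, and for which cones both of the above facts survive.

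For linear operators there are two classical answers.

\begin{theorem}[Sobczyk \cite{sobczyk}, Zippin \cite{zippin}]\label{SZ}
Every bounded operator $T$ from a subspace of a separable Banach space $X$ into $c_0$ extends to $X$ with norm at most $2\|T\|$. Conversely, a separable infinite-dimensional Banach space which is complemented in every separable Banach space containing it is isomorphic to $c_0$.
\end{theorem}

\begin{theorem}[see \cite{BS,to}]
Let $Y$ be ordered by a pointed generating cone. The Hahn--Banach theorem holds for $Y$-valued linear operators dominated by sublinear operators if and only if $Y$ is an order complete vector lattice.
\end{theorem}

Neither theorem settles our question. The first does not involve the cone. In the second a majorant is prescribed, whereas we accept any continuous convex extension. Extensions of real continuous convex functions from subspaces were studied in \cite{BMV,DV,VZ}, and \cite{VZ} also treats delta-convex mappings.

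Let $K$ be a closed, normal and generating cone in $Y$. Say that $K$ has the \emph{extension property} if every Lipschitz $K$-convex function on a closed subspace of a separable Banach space $X$ has a continuous $K$-convex extension $X\to Y$. We prove the following.
\begin{itemize}
\item If $K$ has the extension property, then $Y^*$ is order isomorphic to a space $L_1(\mu)$. The latter condition is equivalent to a local form of the extension property (Theorem \ref{local}).
\item If $Y$ is separable and infinite-dimensional, then $K$ has the extension property if and only if $Y$ is isomorphic to $c_0$ and $K$ has the Riesz decomposition property (Theorem \ref{separable}).
\item $K$ has the extension property and all $K$-convex functions have directional derivatives if and only if $Y$ is order isomorphic to some $c_0(\Gamma)$ (Theorem \ref{main}).
\end{itemize}
The cone is not assumed to have interior points or extreme rays, and the cones in the second statement need not be lattice cones. For nonseparable $Y$ we do not characterize the extension property alone.

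Section 2 contains definitions and two elementary lemmas. In Section 3 we study normal cones and their biduals. Section 4 contains the constructions of convex functions, the central one being Proposition \ref{split}. The main results are proved in Section 5.

\section{Notations and preliminaries}
All spaces are real and all cones are convex. \emph{Throughout the paper $K$ is a closed, normal and generating cone in a Banach space $Y$.} Thus $Y=K-K$, and there is $C$ such that $0\le y\le y'$ implies $\|y\|\le C\|y'\|$, where $y\le y'$ means $y'-y\in K$. The space $Y^*$ is ordered by the dual cone $K^*$, and $W:=Y^{**}$ by $W_+:=K^{**}$. We write $y^*(w)$ for the pairing of $y^*\in Y^*$ and $w\in W$. An \emph{order isomorphism} is an isomorphism of Banach spaces which maps one positive cone onto the other.

A function $F$ from a linear space into $Y$ is \emph{$K$-convex} if all the gaps
\begin{equation}\label{gap}
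tF(x)+(1-t)F(x')-F(tx+(1-t)x'),\qquad t\in[0,1],
\end{equation}
belong to $K$. Equivalently, $y^*F$ is convex for every $y^*\in K^*$. The same condition defines $W_+$-convex functions with values in $W$. The \emph{directional derivative} is the norm limit
$$
F'(x;h)=\lim_{t\downarrow0}\frac{F(x+th)-F(x)}t .
$$

\begin{definition}
The cone $K$ has the \emph{local extension property with constant $M$} if, for all finite-dimensional normed spaces $E\subset X$, every $L$-Lipschitz $K$-convex function $E\to Y$ has an $ML$-Lipschitz $W_+$-convex extension $X\to W$.
\end{definition}

To \emph{pass to a limit} in a pointwise bounded family of real or $W$-valued functions means to take the pointwise (weak$^*$) limit along an ultrafilter. This preserves convexity and Lipschitz bounds.

\begin{lemma}\label{scalar}
\begin{enumerate}[\rm(a)]
\item A convex function on $\R$ which differs from $\alpha|t|$, $\alpha\ge0$, by a bounded function is $\alpha$-Lipschitz.
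\item If a real convex function $g$ on a linear space $X$ is linear on a subspace $E$, then $g(x+v)=g(x)+g(v)$ for $x\in X$, $v\in E$.
\item Let $U$ be an open convex set in a finite-dimensional space with $tU=U$ for $t>0$. If $u$ is convex and bounded on $U$, then $\lim_{t\to\infty}u(t\xi)$ exists and does not depend on $\xi\in U$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a) the slopes increase from $-\alpha$ to $\alpha$. In (b) the convex function $v\mapsto g(x+v)-g(v)$ is bounded above by $g(2x)/2$, so it is constant. In (c), since a bounded convex function on a half-line is nonincreasing, we have $u(\zeta+\xi)\le u(\zeta)$ for $\zeta,\xi\in U$. If $\xi,\xi'\in U$ and $s>0$, then $t\xi'-s\xi\in U$ for large $t$, and so $u(t\xi')\le u(s\xi)$. The assertion follows by symmetry.
\end{proof}

The next lemma is a standard linearization argument (cf. \cite{lin}).

\begin{lemma}\label{linear}
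Let $E$ be a closed subspace of a separable Banach space $X$, let $V$ be a Banach space and let $T:E\to V$ be linear. Suppose that $G:X\to V$ is $L$-Lipschitz near $0$ and $G(x+v)=G(x)+Tv$ for $x\in X$, $v\in E$. Then $T$ has a linear extension $X\to V$ of norm at most $L$.
\end{lemma}
\begin{proof}
Take linearly independent vectors $x_i$ with dense span and with $\sum\|x_i\|$ small. Let $\xi_i$ be independent random variables with a smooth density supported in $[-1,1]$. Near $0$ the function $\bar G(x)=\mathbb E\,G(x+\sum\xi_ix_i)$ is $L$-Lipschitz, and it is smooth on each $\operatorname{span}\{x_1,\dots,x_n\}$. Hence $\bar G'(0;h)$ exists and is linear for $h$ in a dense subspace, and then, by the Lipschitz condition, for all $h$. It equals $Th$ for $h\in E$.
\end{proof}

\section{Normal cones and their biduals}
After an equivalent renorming we may assume that
\begin{equation}\label{reg}
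\|y\|=\inf\{\|u\|:\ -u\le y\le u\}.
\end{equation}
The same formula then holds in $Y^*$ and in $W$ (see \cite{davies}). In particular, the norm of a positive element of $Y^*$ or $W$ is its supremum over the positive part of the unit ball of the predual. Also $\|y\|\le2\sup\{|y^*(y)|:y^*\in K^*,\ \|y^*\|\le1\}$, so that continuous $K$-convex functions are locally Lipschitz, as in the scalar case. Order intervals in $Y^*$ and $W$ are weak$^*$ compact, and bounded monotone nets there converge weak$^*$ to their suprema or infima. By the bipolar theorem $K$ is weak$^*$ dense in $W_+$.

A cone has the \emph{Riesz decomposition property} if, whenever $p_1+p_2=q_1+q_2$ with $p_i,q_j\ge0$, there are $r_{ij}\ge0$ with $p_i=r_{i1}+r_{i2}$ and $q_j=r_{1j}+r_{2j}$. Equivalently, the upper bounds of any two elements form a downward directed set. Hence $Y^*$ or $W$ is a vector lattice as soon as its cone has this property. A vector lattice with a complete norm satisfying \eqref{reg} is a Banach lattice. We use the following known results.

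\begin{theorem}\label{known}
\begin{enumerate}[\rm(a)]
\item {\rm(And\^o \cite{ando})} A closed, normal and generating cone in a Banach space has the Riesz decomposition property if and only if the dual space is a vector lattice.
\item {\rm(\cite{AW})} A Banach lattice isomorphic to $\ell_1$ is order isomorphic to $\ell_1$.
\item {\rm(\cite[Section 1.b]{LT})} A Banach lattice whose norm is additive on the positive cone is order isometric to some $L_1(\mu)$. An abstract $M$-space with order continuous norm is order isometric to some $c_0(\Gamma)$.
\end{enumerate}
\end{theorem}

The following observation is well known.

\begin{lemma}\label{regular}
All $K$-convex functions on linear spaces have directional derivatives at all points and in all directions if and only if every decreasing sequence in $K$ converges.
\end{lemma}
\begin{proof}
The quotients $(F(x+th)-F(x))/t$ decrease as $t\downarrow0$ and are bounded below by $F(x)-F(x-h)$. This gives one implication. Conversely, let $(y_n)$ be a decreasing sequence in $K$ and let $t_n=1/n!$. Put $\varphi=0$ on $(-\infty,0]$, $\varphi=y_n$ on $(t_{n+1},t_n]$ and $\varphi=y_1$ on $(1,\infty)$. Then $F(t)=\int_0^t\varphi$ is $K$-convex and $\|F(t_n)/t_n-y_n\|\le\|y_1\|/(n+1)$. So $y_n\to F'(0;1)$.
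\end{proof}

\begin{lemma}\label{mazur}
Let $\mathcal T\subset Y^n$ be convex and let $p\in W^n$ lie in its weak$^*$ closure. Let $\Lambda_1,\dots,\Lambda_m$ be maps of the form $\Lambda(y)=y_0+\sum_{i=1}^nc_iy_i$, with fixed $y_0\in Y$ and $c_i\in\R$, such that $\Lambda_j(p)\in W_+$. Then for every $\delta>0$ there are $y\in\mathcal T$ and $r\in K$ with $\|r\|<\delta$ and $\Lambda_j(y)+r\in K$ for all $j$.
\end{lemma}
\begin{proof}
The set $\{(\Lambda_j(y)-k_j)_{j\le m}:y\in\mathcal T,\ k_j\in K\}\subset Y^m$ is convex and has $0$ in its weak closure, hence in its norm closure. So for some $y\in\mathcal T$ all $\Lambda_j(y)$ are at distance less than $\delta/m$ from $K$. By \eqref{reg}, $\Lambda_j(y)+r_j\in K$ for some $r_j\in K$ with $\|r_j\|<\delta/m$. Put $r=\sum r_j$.
\end{proof}

We call $k,k'\in W_+$ \emph{disjoint} if $[0,k]\cap[0,k']=\{0\}$, the order intervals being taken in $W$.

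\begin{lemma}\label{four}
If $W_+$ fails the Riesz decomposition property, then there are $k_1,\dots,k_4\in W_+$ such that $k_1+k_2=k_3+k_4\ne0$ and each of $k_1,k_2$ is disjoint from each of $k_3,k_4$.
\end{lemma}
\begin{proof}
Let the property fail for $p_1+p_2=q_1+q_2$. The set of $(r_{ij})\in W_+^4$ with $r_{i1}+r_{i2}\le p_i$ and $r_{1j}+r_{2j}\le q_j$ is weak$^*$ compact, so it has a maximal element by Zorn's lemma. Put $k_i=p_i-r_{i1}-r_{i2}$ and $k_{2+j}=q_j-r_{1j}-r_{2j}$. These elements are not all zero, and a nonzero element of $[0,k_i]\cap[0,k_{2+j}]$ could be added to $r_{ij}$.
\end{proof}

The next lemma cuts a positive element into pieces which, for finitely many functionals, behave almost like points of extreme rays. It is a finite substitute for the maximal measures of Choquet theory (cf. \cite{phelps}). Let $0\le z_l^*\le z^*$ in $Y^*$ for $l=1,\dots,d$. For $p\in W_+$ define $\lambda(p)\in[0,1]^d$ and the \emph{defect} of $p$ by
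\begin{equation}\label{defect}
\lambda_l(p)=\frac{z_l^*(p)}{z^*(p)},\qquad
\dft(p)=\max_{l\le d}\ \max_{-p\le h\le p}|z_l^*(h)-\lambda_l(p)z^*(h)|.
\end{equation}
If $z^*(p)=0$ we put $\lambda(p)=0$, and then $\dft(p)=0$.

\begin{lemma}\label{fine}
For every $k\in W_+$ there are finite decompositions $k=\sum p_i$, $p_i\in W_+$, with $\sum\dft(p_i)$ arbitrarily small.
\end{lemma}
\begin{proof}
Let $\mathcal E(p)=z^*(p)|\lambda(p)|^2\le d\,z^*(p)$, where $|\cdot|$ is the Euclidean norm. If $-p\le h\le p$ and $p^\pm=(p\pm h)/2$, then
$$
\mathcal E(p^+)+\mathcal E(p^-)-\mathcal E(p)=\sum_\pm z^*(p^\pm)|\lambda(p^\pm)-\lambda(p)|^2 .
$$
Since $2z^*(p^+)(\lambda_l(p^+)-\lambda_l(p))=z_l^*(h)-\lambda_l(p)z^*(h)$, for a suitable $h$ the right-hand side is at least $\dft(p)^2/(4z^*(p))$, where $0/0=0$. Choose a decomposition of $k$ for which $\sum\mathcal E(p_i)$ is within $\theta$ of its supremum over all finite decompositions. Then $\sum\dft(p_i)^2/z^*(p_i)\le4\theta$. By the Cauchy--Schwarz inequality, $\sum\dft(p_i)\le2\sqrt{\theta z^*(k)}$.
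\end{proof}

Now we describe the cones with the Riesz decomposition property in $c_0$. The numbers $\alpha_{ni}$ below play the role of the representing matrices of Lazar and Lindenstrauss \cite{LL}. In this proposition we use the usual norms of $c_0$ and $\ell_1$ instead of \eqref{reg}.

\begin{proposition}\label{matrix}
Let $Y=c_0$ and let $K$ have the Riesz decomposition property. Then there are a normalized basis $(t_n)$ of $Y^*$, equivalent to the unit vector basis of $\ell_1$, and numbers $\alpha_{ni}\ge0$, $i<n$, such that:
\begin{enumerate}[\rm(a)]
\item $K=\{y:t_n(y)\ge0\text{ for all }n\}$;
\item the sequence defined by $M_n=1+\sum_{i<n}\alpha_{ni}M_i$ is bounded;
\item $Jy=\big(t_n(y)-\sum_{i<n}\alpha_{ni}t_i(y)\big)_n$ defines an isomorphism of $Y$ onto $c_0$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Theorem \ref{known}(a),(b), $K^*$ is the cone associated to a normalized basis $(t_n)$ equivalent to the unit vector basis of $\ell_1$. This gives (a). Let $R_m$ denote the projection onto the first $m$ coordinates in $c_0$, $\ell_1$ or $\ell_\infty$.

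Step 1. \emph{There is $C$ with the following property. For all $l$ and $\eps>0$, if $m$ is large enough, then every finite subset $A$ of the unit ball of $\ker R_m\subset Y$ has an upper bound $w\in Y$ with $\|w\|\le C$ and $\|R_lw\|\le\eps$.}

Define $\bar w_m\in W$ by $t_n(\bar w_m)=\|t_n-R_mt_n\|$. The sequence $(\bar w_m)$ is bounded, say by $C-1$, and weak$^*$ null. Thus $\|R_l\bar w_m\|<\eps/2$ for large $m$. Moreover $\bar w_m\ge a$ for $a\in A$. By Goldstine's theorem we can apply Lemma \ref{mazur} to $\mathcal T=\{y:\|y\|\le C-1,\ \|R_ly\|<\eps/2\}$ and the maps $y\mapsto y-a$. Take $w=y+r$.

Step 2. Put $m_0=l_0=0$. For $k=1,2,\dots$ choose $m_k$, $w_k$ and $l_k$ in this order. Let $m_k>m_{k-1}$ be large enough for Step 1 with $l=l_{k-1}$ and $\eps=2^{-k}$. Let $w_k\in K$ be an upper bound of the finite-dimensional cube formed by the vectors of norm at most $1$ supported in $(m_{k-1},m_k]$. For $k\ge2$ we require, as we may by the choice of $m_{k-1}$, that $\|w_k\|\le C$ and $\|R_{l_{k-2}}w_k\|\le2^{1-k}$. Finally let $l_k>l_{k-1}$ satisfy $\|w_k-R_{l_k}w_k\|\le2^{-k}$.

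Up to summable errors $w_k$ is supported in $(l_{k-2},l_k]$. Hence the partial sums of $\sum w_k$ are bounded, and they increase to some $e\in W_+$. For $y^*\in K^*$ and $j\ge0$ we have
\begin{equation}\label{tail}
y^*(e)\ge\sum_{k\le j}y^*(w_k)+\|y^*-R_{m_j}y^*\|.
\end{equation}
In particular $y^*(e)\ge\|y^*\|$.

Step 3. Choose $\delta>0$ with $\|t_n-t_m\|\ge4\delta$ for $n\ne m$. Let $S_n$ be the set of nonnegative combinations $s$ of $t_1,\dots,t_{n-1}$ with $s(e)\le t_n(e)-\delta$. These sets contain $0$ and are uniformly bounded. We claim that there are $s_n\in S_n$ with $t_n-s_n\to0$ weak$^*$.

Balls of $Y^*$ are weak$^*$ compact and metrizable, so it is enough to prove the claim along a subsequence for which $t_n\to s$ weak$^*$. All but at most one of the $t_n$ satisfy $\|t_n-s\|\ge2\delta$. By \eqref{tail},
$$
\liminf_n t_n(e)\ge\sum_{k\le j}s(w_k)+2\delta-\|s-R_{m_j}s\|,
$$
and the right-hand side tends to $s(e)+2\delta$ as $j\to\infty$. So for large $n$ the sum of the first $n-1$ terms of the expansion of $s\in K^*$ in the basis $(t_i)$ belongs to $S_n$. These sums converge to $s$, which proves the claim.

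Write $s_n=\sum_{i<n}\alpha_{ni}t_i$. Induction gives $M_n\le t_n(e)/\delta$, hence (b). The operator $J$ maps $Y$ into $c_0$, and $J^*$ maps the $n$th unit vector $e_n$ of $\ell_1$ to $t_n-s_n$. Define recursively $Vt_n=e_n+\sum_{i<n}\alpha_{ni}Vt_i$. Then $\|Vt_n\|=M_n$, so $V$ extends to a bounded operator $Y^*\to\ell_1$. It is inverse to $J^*$, and (c) follows.
\end{proof}

\section{Constructions of convex functions}
We first pass to finite-dimensional domains and to values in the bidual.

\begin{lemma}\label{uniform}
The extension property implies the local extension property with some constant.
\end{lemma}
\begin{proof}
Otherwise there are finite-dimensional spaces $E_m\subset X_m$ and $1$-Lipschitz $K$-convex functions $F_m:E_m\to Y$, $F_m(0)=0$, with no $m$-Lipschitz $W_+$-convex extension to $X_m$. Let $X$ be the $\ell_1$-sum of the spaces $X_{m,r}=X_m$, $m,r\in\mathbb N$, and let $E\subset X$ be the corresponding sum of the $E_m$. The function
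$$
F((x_{m,r}))=\sum_{m,r}r^{-1}F_m(rx_{m,r})
$$
is $1$-Lipschitz and $K$-convex on $E$. Let $G$ be a continuous $K$-convex extension. It is $M$-Lipschitz on the ball of radius $\delta$ about $0$, for some $M,\delta>0$. The function $x\mapsto rG(x/r)$ on $X_{m,r}$ extends $F_m$ and is $M$-Lipschitz on the ball of radius $r\delta$. Passing to a limit as $r\to\infty$, we get a contradiction for $m\ge M$.
\end{proof}

Let $\mathcal D(E)$ denote the space of differences of Lipschitz convex functions on $E$. It is a vector lattice, since $|f-g|=2\max(f,g)-(f+g)$.

\begin{lemma}\label{bidual}
Let $K$ have the local extension property with constant $M$, and let $E\subset X$ be finite-dimensional. Let $F=\sum_{i=1}^n\varphi_ip_i$, where $\varphi_i\in\mathcal D(E)$ and $p_i\in W$, be $W_+$-convex and $L$-Lipschitz. Then $F$ has an $ML$-Lipschitz $W_+$-convex extension $X\to W$.
\end{lemma}
\begin{proof}
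Choose a Lipschitz function $\psi$ such that all $\psi\pm\varphi_i$ are convex. Let $A=\{c\in[-1,1]^n:\sum c_ip_i\ge0\}$. For any $x,x',t$, the vector of the gaps \eqref{gap} of $\varphi_1,\dots,\varphi_n$ is the gap of $\psi$ multiplied by an element of $A$.

Fix $\delta\in(0,1)$, a finite $\delta$-net $A_0\subset A$ for the maximum norm, and a convex weak$^*$ open neighbourhood $U$ of $p=(p_i)$. Let $\mathcal T$ be the set of $y\in U\cap Y^n$ such that $\|\sum c_iy_i\|\le(1+\delta)\|\sum c_ip_i\|$ for all $c\in\R^n$. By the principle of local reflexivity (see \cite{AK}), $p$ lies in the weak$^*$ closure of $\mathcal T$. Lemma \ref{mazur} gives $y\in\mathcal T$ and $r\in K$, $\|r\|<\delta$, with $\sum c_iy_i+r\ge0$ for $c\in A_0$. Take $u_i\ge\pm y_i$ with $\|u_i\|\le2\|p_i\|+1$, and put $r'=r+\delta\sum u_i$. Then $\sum c_iy_i+r'\ge0$ for all $c\in A$. Hence $\sum\varphi_iy_i+\psi r'$ is $K$-convex, and its Lipschitz constant is at most $L+O(\delta)$. Extend this function to $X$ and pass to a limit as $\delta\to0$ and $U$ shrinks to $p$.
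\end{proof}

The next proposition turns disjointness in $W_+$ into linear relations between convex extensions. We say that a function of $\sigma\in\{-1,1\}^N$ \emph{splits in $(i,j)$} if its increment in the variable $\sigma_i$ does not depend on $\sigma_j$.

\begin{proposition}\label{split}
Let $K$ have the local extension property with constant $M$, and let $E\subset X$ be finite-dimensional. Let $k_0,\dots,k_N\in W_+$, $a_0,\dots,a_N\in\mathcal D(E)$ and $L>0$. Assume that the functions
$$
F_\sigma=a_0k_0+\sum_{j=1}^N\sigma_ja_jk_j,\qquad\sigma\in\{-1,1\}^N,
$$
are $W_+$-convex, and that
\begin{equation}\label{lip}
\Big\|\sum_{j=0}^N|a_j(x)-a_j(x')|\,k_j\Big\|\le L\|x-x'\|,\qquad x,x'\in E.
\end{equation}
Let $y^*\in K^*$, $\|y^*\|\le1$. Then the functions $y^*F_\sigma$ have convex $ML$-Lipschitz extensions $c_\sigma:X\to\R$ such that, for every $x\in X$, the function $\sigma\mapsto c_\sigma(x)$ splits in $(i,j)$ whenever $1\le i<j\le N$ and $k_i,k_j$ are disjoint.
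\end{proposition}
\begin{proof}
Call such pairs $(i,j)$ disjoint. Put $k=k_1+\dots+k_N$ and fix $\eps\in(0,1)$.

Step 1. \emph{Choice of functionals.} For a disjoint pair the set
$$
\{(p,q)\in[0,k_i]\times[0,k_j]:\ y^*(p)\ge\eps\}
$$
is weak$^*$ compact and misses the diagonal. Since $K^*$ separates the points of $W$, there are $z_1^*,\dots,z_d^*\in K^*$ and $\delta>0$ such that, for all disjoint pairs,
\begin{equation}\label{sep}
p\in[0,k_i],\ q\in[0,k_j],\ \max_l|z_l^*(p-q)|\le\delta\quad\Longrightarrow\quad y^*(p)<\eps .
\end{equation}
Multiplying $\delta$ and all $z_l^*$ by a small number, we may assume $\|\sum z_l^*\|\le\eps$. Put $z^*=y^*+\sum z_l^*$ and use the notation \eqref{defect}. We call $z^*(p)$ the \emph{mass} of $p$.

Step 2. \emph{Decomposition.} Choose $s>0$ with $sz^*(k)\le\delta$, and put $\gamma=\eps s/(2d)$ and $\nu=(2+1/s)^d$. By Lemma \ref{fine} write $k_j=\sum_{p\in\pi_j}p$ for $j\ge1$, where $\pi_j$ is a finite indexed family of \emph{pieces} in $W_+$, so that the sum $\eta$ of the defects of all pieces satisfies $\eta\le\eps\gamma/\nu^2$.

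Divide $\R^d$ by a grid into half-open cubes of side $s$. At most $\nu$ of them meet $[0,1]^d$. A piece $p$ \emph{lies in} the cube containing $\lambda(p)$. By averaging over translations of the grid, we can arrange that the pieces with $\lambda(p)$ within distance $\gamma$ of a grid hyperplane have total mass at most $(2d\gamma/s)z^*(k)=\eps z^*(k)$.

Let $(i,j)$ be a disjoint pair. For a cube $Q$ let $p_Q$ and $q_Q$ be the sums of the pieces from $\pi_i$ and $\pi_j$, respectively, lying in $Q$. Put $m_Q=\min\{z^*(p_Q),z^*(q_Q)\}$ and
$$
p'=\sum_{m_Q>0}\frac{m_Q}{z^*(p_Q)}\,p_Q\in[0,k_i],\qquad
q'=\sum_{m_Q>0}\frac{m_Q}{z^*(q_Q)}\,q_Q\in[0,k_j].
$$
If $m_Q>0$, then $\lambda(p_Q),\lambda(q_Q)\in Q$ by convexity of $Q$. Hence $|z_l^*(p'-q')|\le s\sum m_Q\le\delta$ for all $l$, and \eqref{sep} gives $\sum m_Q=z^*(p')\le\eps+\eps\|k\|$.

In each cube discard the pieces of the family, $\pi_i$ or $\pi_j$, which has the smaller mass there (either one in case of a tie). Discard also the pieces within distance $\gamma$ of the grid hyperplanes. The discarded mass is at most $\eps(1+3\|k\|)$, and no cube contains remaining pieces of both families.

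Step 3. \emph{Extension.} Give every piece $p$, discarded or not, its own real variable $\tau_p$, and put
$$
F(x,\tau)=a_0(x)k_0+\sum_{j=1}^N\sum_{p\in\pi_j}|\tau_p+a_j(x)|\,p,\qquad x\in E.
$$
For $w^*\in K^*$, expanding the absolute values shows that $w^*F$ is a maximum of functions of the form
$$
w^*(k_0)a_0(x)+\sum_{j\ge1}\theta_jw^*(k_j)a_j(x)+(\text{a linear function of }\tau),
$$
with $|\theta_j|\le1$. The part depending on $x$ is a convex combination of the $w^*F_\sigma$. So $F$ is $W_+$-convex. By \eqref{reg} and \eqref{lip}, $F$ is $L$-Lipschitz for the norm $\|x\|+B\sum|\tau_p|$ if $B$ is large. Lemma \ref{bidual} gives a $W_+$-convex extension $G(x,\tau)$, $x\in X$, which is $ML$-Lipschitz in $x$.

Let $e_p$ be the unit vector of the variable $\tau_p$. For fixed $x$ the function $G(x,\cdot)-F(0,\cdot)$ is bounded. Lemma \ref{scalar}(a), applied for every $w^*\in K^*$, gives
\begin{equation}\label{order}
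-|t|\,p\le G(x,\tau+te_p)-G(x,\tau)\le|t|\,p .
\end{equation}

Step 4. \emph{Mixed differences.} Fix $x\in X$ and write
$$
D_\tau(u,v)=G(x,\tau+u+v)-G(x,\tau+u)-G(x,\tau+v)+G(x,\tau).
$$
Let $(i,j)$ be a disjoint pair, $u=t\sum_{p\in\pi_i}e_p$ and $v=t'\sum_{q\in\pi_j}e_q$, where $|t|,|t'|\le R$. We claim that, for every $\tau$,
\begin{equation}\label{mixed}
|z^*D_\tau(u,v)|\le2R\eps(2+3\|k\|).
\end{equation}
By \eqref{order}, removing the discarded pieces from $u$ and $v$ changes the left-hand side by at most $2R\eps(1+3\|k\|)$. Group the remaining pieces by cubes and use the identity $D_\tau(u'+u'',v)=D_\tau(u',v)+D_{\tau+u'}(u'',v)$ in both arguments. We obtain at most $\nu^2$ terms. Each involves pieces $p_1,\dots,p_m\in\pi_i$ lying in one cube and pieces $q_1,\dots,q_n\in\pi_j$ lying in another. It is enough to bound each term by $2R\eta/\gamma$.

The two cubes are separated by a grid hyperplane, orthogonal to the $l$th axis, say. Put $\xi_\alpha=\lambda_l(p_\alpha)$ and $\zeta_\beta=\lambda_l(q_\beta)$. After renumbering, and exchanging the two groups if necessary,
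$$
\zeta_n\le\dots\le\zeta_1,\qquad \zeta_1+\gamma\le\xi_1,\qquad\xi_1\le\dots\le\xi_m .
$$
With $\tau$ now denoting the base point of the term, put
$$
H(\alpha,\beta)=D_\tau\Big(t\sum_{r\le\alpha}e_{p_r},\ t'\sum_{r\le\beta}e_{q_r}\Big),\qquad U=z^*H .
$$
Then $H(0,\beta)=H(\alpha,0)=0$. By \eqref{order}, $H(\alpha,\beta)-H(\alpha-1,\beta)$ lies in $[-2Rp_\alpha,2Rp_\alpha]$, and similarly in the second variable. By the definition of the defect and summation by parts, $z_l^*H(\alpha,\beta)$ equals each of the expressions
\begin{gather*}
\xi_\alpha U(\alpha,\beta)-\sum_{1\le r<\alpha}(\xi_{r+1}-\xi_r)U(r,\beta),\\
\zeta_\beta U(\alpha,\beta)+\sum_{1\le r<\beta}(\zeta_r-\zeta_{r+1})U(\alpha,r),
\end{gather*}
up to errors whose absolute values add up to at most $2R\eta$. Compare them at a point $\alpha,\beta\ge1$ where $|U|$ attains its maximum $U_0$. We get
$$
(\xi_\alpha-\zeta_\beta)U_0\le(\xi_\alpha-\xi_1+\zeta_1-\zeta_\beta)U_0+2R\eta .
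$$
Thus $\gamma U_0\le2R\eta$, and \eqref{mixed} follows.

Step 5. \emph{The limit.} For $\omega\in\R^N$ let $g_\eps(x,\omega)=z^*G(x,\tau)$, where $\tau_p=\omega_j$ for $p\in\pi_j$. Pass to a limit as $\eps\to0$, recalling that $\|z^*-y^*\|\le\eps$. We obtain a convex function $g$ on $X\times\R^N$, $ML$-Lipschitz in $x$, with
$$
g(x,\omega)=y^*(k_0)a_0(x)+\sum_{j\ge1}y^*(k_j)|\omega_j+a_j(x)|\qquad\text{for }x\in E.
$$
By \eqref{mixed} its mixed differences in $\omega_i,\omega_j$ vanish for all disjoint pairs. The function $t\mapsto g(x,t\sigma)-ty^*(k)$ is convex and bounded on $[0,\infty)$. Its limit $c_\sigma(x)$ at infinity has all the required properties.
\end{proof}

On the other hand, the parallelogram law gives a linear relation which convex extensions cannot preserve with a uniform Lipschitz bound.

\begin{proposition}\label{par}
For every $M>0$ there are finite-dimensional normed spaces $E\subset X$ and convex $1$-Lipschitz functions $f_1,\dots,f_4$ on $E$ with $f_1+f_2=f_3+f_4$ which have no convex $M$-Lipschitz extensions $g_1,\dots,g_4$ to $X$ with $g_1+g_2=g_3+g_4$.
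\end{proposition}
\begin{proof}
As $M$ is arbitrary, it is enough to find $6$-Lipschitz functions $f_j$. The projection constants of Euclidean spaces tend to infinity with the dimension. So there is a finite-dimensional normed space $Z$ with a Euclidean subspace $H$ onto which there is no projection of norm at most $M$. Let $E=H\times H\times\R$ and $X=Z\times H\times\R$, with the sum norms. For $\rho=(\theta,\beta)\in H\times H$ put $|\rho|^2=|\theta|^2+|\beta|^2$ and
$$
Q_1=|\theta+\beta|^2,\quad Q_2=|\theta-\beta|^2,\quad Q_3=2|\theta|^2,\quad Q_4=2|\beta|^2 .
$$
With $m=\max\{t,|\rho|\}$ and $0/0=0$, define
$$
f_j(\rho,t)=\frac{Q_j(\rho)}m+2(m-t)=\inf_{s>m}\Big(\frac{Q_j(\rho)}s+2(s-t)\Big).
$$
The equality holds because $Q_j\le2|\rho|^2$. The first formula gives $f_1+f_2=f_3+f_4$, and $0\le f_j\le6$ on the unit ball. The second shows that $f_j$ is sublinear, hence $6$-Lipschitz. Note that $f_j(t\rho,t)=tQ_j(\rho)$ for $|\rho|<1$ and $t>0$.

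Suppose that the extensions $g_j$ exist. For $x\in Z$ and $|\rho|<1$ put
$$
c_j(x,\rho)=\lim_{t\to\infty}\big(g_j(x+t\theta,t\beta,t)-tQ_j(\rho)\big).
$$
The expression under the limit is convex in $t$ and bounded by $M\|x\|$, so the limit exists. It is convex and $M$-Lipschitz in $x$, we have $c_1+c_2=c_3+c_4$, and $c_3(x,\rho)=4\langle\theta,x\rangle$ for $x\in H$. If $\rho\ne\rho'$ and $Q_j(\rho-\rho')=0$, then $Q_j$ is constant on the line through $\rho$ and $\rho'$. Lemma \ref{scalar}(c), applied in the plane spanned by $(\rho,1)$ and $(\rho',1)$, then gives $c_j(x,\rho)=c_j(x,\rho')$.

Fix $x$ and let $o_j(\rho)=(c_j(x,\rho)-c_j(x,-\rho))/2$. Since $o_4(\theta,0)=o_4(0,0)=0$, the function $o(\theta)=o_3(\theta,0)$ equals $o_1(\theta,0)+o_2(\theta,0)$. For $|\theta|,|\beta|<1/2$ we have
$$
o_1(\theta+\beta,0)+o_2(\theta-\beta,0)=o(\theta)+o_4(0,\beta).
$$
Adding the same identity for $-\beta$, we get $o(\theta+\beta)+o(\theta-\beta)=2o(\theta)$. As $o$ is bounded and odd, it is linear for $|\theta|<1/2$, say $o(\theta)=4\langle\theta,P(x)\rangle$. The map $P:Z\to H$ is $M$-Lipschitz, and Lemma \ref{scalar}(b) gives $P(x+v)=P(x)+v$ for $v\in H$. By Lemma \ref{linear} there is a projection of $Z$ onto $H$ of norm at most $M$, a contradiction.
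\end{proof}

We close this section with a form of Sobczyk's theorem for convex functions. The use of a metric follows Veech \cite{veech}. Given a dense sequence $(x_r)$ in $X$, let
$$
\varrho(g,h)=\sum_r2^{-r}\min\{1,|g(x_r)-h(x_r)|\}.
$$
For uniformly Lipschitz sequences, $\varrho(g_n,h_n)\to0$ means that $g_n-h_n\to0$ pointwise.

\begin{lemma}\label{sob}
Let $E$ be a closed subspace of a separable Banach space $X$. Let $h_n:X\to\R$ be convex with $h_n(0)=0$ and $\sup_n\Lip(h_n)<\infty$. Let $f_n:E\to\R$ be convex and $1$-Lipschitz, with $f_n-h_n\to0$ pointwise on $E$. Let $\mathcal G_n$ be the set of convex extensions $g$ of $f_n$ to $X$ with $\Lip(g)\le\Lip(h_n)+5$. Then $\varrho(h_n,\mathcal G_n)\to0$.
\end{lemma}
\begin{proof}
The set $\mathcal G_n$ contains $x\mapsto\inf_{v\in E}(f_n(v)+\|x-v\|)$, so it is nonempty. Arguing by subsequences, we may assume that $h_n\to h$ pointwise. Then $f_n\to h|_E$, and $\Lip(h)\le\Lip(h_n)+1$ for large $n$. Fix a nonempty finite set $V\subset X$ and $\eps>0$. Let $\mathcal B_n$ be the set of affine functions $b$ on $X$ such that
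$$
\Lip(b)\le\Lip(h)+4,\qquad b\le f_n\text{ on }E,\qquad b\le h+\eps\text{ on }V.
$$
It suffices to show that, for large $n$, the function $g_n=\sup\mathcal B_n$ extends $f_n$ and satisfies $g_n\ge h-\eps$ on $V$.

An affine minorant of an $L$-Lipschitz function on a normed space is $L$-Lipschitz. Therefore Theorem \ref{SZ}, applied to the linear parts of $a_n-b|_E$, gives the following statement, also along subsequences.
\begin{itemize}
\item[$(*)$] If $b\le h$ is affine on $X$, and affine functions $a_n\le f_n$ on $E$ converge pointwise to $b|_E$, then for large $n$ they have extensions $b_n\in\mathcal B_n$ with $b_n\to b$ pointwise.
\end{itemize}

Suppose that for infinitely many $n$ some affine $a_n\le f_n$ has no extension in $\mathcal B_n$. The numbers $a_n(0)\le f_n(0)$ are bounded below, for otherwise a $1$-Lipschitz affine extension of some $a_n$ would belong to $\mathcal B_n$. Hence a subsequence converges pointwise to an affine $a\le h|_E$. By the Hahn--Banach theorem $a$ extends to an affine $b\le h$, and $(*)$ gives a contradiction. Since $f_n$ is the supremum of its affine minorants, $g_n$ extends $f_n$ for large $n$.

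Now let $x\in V$ and let $b\le h$ be affine with $b(x)=h(x)$. By $(*)$ it remains to find affine $a_n\le f_n$ converging to $b|_E$. Put $u_n=f_n-b|_E$. Let $E_0\subset E$ be finite-dimensional and $\delta>0$. On bounded subsets of $E_0$ the functions $u_n$ converge uniformly to a nonnegative function. So, for a large fixed $R$ and all large $n$, the convex function $u_n+\delta\|\cdot\|+\delta$ is nonnegative on the ball of radius $R$ in $E_0$, and larger on its boundary than at $0$. Hence it is nonnegative on $E_0$. By separation there is a linear functional $\ell$ on $E_0$ with $\|\ell\|\le\delta$ and $\ell-\delta\le u_n$. Extend $\ell-\delta$ to an affine minorant of $u_n$ on $E$ and add $b|_E$. A diagonal choice, with $\delta\to0$ and increasing spaces $E_0$ with dense union, gives the required $a_n$.
\end{proof}

\section{Main results}

\begin{theorem}\label{local}
Let $K$ be a closed, normal and generating cone in a Banach space $Y$. Then $K$ has the local extension property if and only if $Y^*$ is order isomorphic to a space $L_1(\mu)$. In this case $K$ has the Riesz decomposition property. In particular, these conclusions hold if $K$ has the extension property.
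\end{theorem}
\begin{proof}
If $Y^*$ is order isomorphic to $L_1(\mu)$, then $W$ is an order complete lattice and some order interval $[-e,e]$ is the unit ball of an equivalent norm. If $F:E\to Y$ is $K$-convex and $L$-Lipschitz for this norm, then $\inf_{v\in E}(F(v)+L\|x-v\|e)$ is a $W_+$-convex $L$-Lipschitz extension.

Conversely, let $K$ have the local extension property with constant $M$.

Step 1. \emph{$W$ is a lattice.} Otherwise take $k_1,\dots,k_4$ from Lemma \ref{four}, normalized so that $k_0=k_1+k_2=k_3+k_4$ has norm $1$. Choose $y^*\in K^*$ with $\|y^*\|\le1$ and $y^*(k_0)\ge1/2$. Let $E\subset X$ and $f_1,\dots,f_4$ be given by Proposition \ref{par} for the constant $6M$. The $1$-Lipschitz functions
$$
f=\tfrac12(f_1+f_2),\qquad a=\tfrac12(f_1-f_4),\qquad b=\tfrac12(f_1-f_3)
$$
satisfy
$$
f+a+b=f_1,\quad f-a-b=f_2,\quad f+a-b=f_3,\quad f-a+b=f_4 .
$$
Hence $f+sa+tb$ is convex for $|s|,|t|\le1$. It follows that Proposition \ref{split} applies with $a_0=f$, $a_1=a_2=a$, $a_3=a_4=b$ and $L=3$. For $s,t=\pm1$ the function $g_{s,t}=c_{(s,s,t,t)}/y^*(k_0)$ is a convex $6M$-Lipschitz extension of $f+sa+tb$. Since $c_\sigma$ splits in $(i,j)$ whenever $i\le2<j$, we have $g_{1,1}+g_{-1,-1}=g_{1,-1}+g_{-1,1}$. This contradicts the choice of the $f_j$.

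Thus $W$ is an order complete Banach lattice. By Theorem \ref{known}(a), $K^*$ has the Riesz decomposition property. Hence $Y^*$ is a Banach lattice, and $K$ has the Riesz decomposition property as well.

Step 2. \emph{If $k_1,\dots,k_N\in W_+$ are pairwise disjoint and $0<\|k_j\|\le1$, then $S=\|\sum k_j\|\le4K_G^2M^2$}, where $K_G$ is Grothendieck's constant.

Identify $E=\R^N$ with a subspace of some $X=\ell_\infty^m$ in such a way that
$$
\|x\|_X\le\Big\|\sum|x_j|k_j\Big\|\le2\|x\|_X,\qquad x=(x_1,\dots,x_N)\in E.
$$
Let $y^*\in K^*$, $\|y^*\|\le1$. Apply Proposition \ref{split} with $k_0=0$, $a_0=0$, $a_j(x)=x_j$ and $L=2$. Since $c_\sigma$ splits in all pairs, it is affine in $\sigma$, say $c_\sigma=b_0+\sum\sigma_jb_j$. As $\sum\sigma_jb_j=(c_\sigma-c_{-\sigma})/2$, the map $B=(b_1,\dots,b_N):X\to\ell_1^N$ is $2M$-Lipschitz. By Lemma \ref{scalar}(b), $B(x+v)=B(x)+(y^*(k_j)v_j)_j$ for $v\in E$. So by Lemma \ref{linear} the map $v\mapsto(y^*(k_j)v_j)_j$ has a linear extension $T:\ell_\infty^m\to\ell_1^N$ with $\|T\|\le2M$.

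Let $e_1,\dots,e_N$ be the unit vectors of $E$, viewed in $\ell_\infty^m$. Grothendieck's inequality (see \cite[Theorem 1.f.14]{LT}) gives
\begin{align*}
\sum_jy^*(k_j)=\Big\|\Big(\sum_j|Te_j|^2\Big)^{1/2}\Big\|_1
&\le K_G\|T\|\,\Big\|\Big(\sum_j|e_j|^2\Big)^{1/2}\Big\|_\infty\\
&\le2K_GM\sup_{\sum x_j^2\le1}\Big\|\sum_j|x_j|k_j\Big\| .
\end{align*}
Since $|x_j|\le t+x_j^2/(4t)$ for $t>0$, the supremum is at most $\inf_{t>0}(tS+1/(4t))=\sqrt S$. Taking the supremum over $y^*$ we get $S\le2K_GM\sqrt S$, as claimed.

Step 3. Let $w_1,\dots,w_N\in W_+$ have norm at most $1$. Using band projections, write $w_1\vee\dots\vee w_N=\sum k_j$ with pairwise disjoint $k_j\in[0,w_j]$. By Step 2 all such suprema have norm at most $C=4K_G^2M^2$. They form an upward directed set, which increases to some $e\in W_+$ with $\|e\|\le C$. Then $\|y^*\|\le|y^*|(e)\le C\|y^*\|$ for $y^*\in Y^*$. So $y^*\mapsto|y^*|(e)$ is an equivalent lattice norm, additive on $K^*$, and Theorem \ref{known}(c) applies.

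The last assertion of the theorem follows from Lemma \ref{uniform}.
\end{proof}

We can now prove the counterpart of Theorem \ref{SZ} for cone-convex functions.

\begin{theorem}\label{separable}
Let $K$ be a closed, normal and generating cone in a separable infinite-dimensional Banach space $Y$. The following are equivalent.
\begin{enumerate}[\rm(1)]
\item $K$ has the extension property.
\item There is $C$ such that every $L$-Lipschitz $K$-convex function on a closed subspace of a separable Banach space $X$ has a $CL$-Lipschitz $K$-convex extension $X\to Y$.
\item $Y$ is isomorphic to $c_0$ and $K$ has the Riesz decomposition property.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (2) implies (1).

(1)$\Rightarrow$(3). The Riesz decomposition property follows from Theorem \ref{local}. Let $X\supset Y$ be a separable Banach space and let $G:X\to Y$ be a continuous $K$-convex extension of the identity of $Y$. Lemma \ref{scalar}(b), applied to $y^*G$ for $y^*\in K^*$, gives $G(x+y)=G(x)+y$ for $y\in Y$. By Lemma \ref{linear}, $Y$ is complemented in $X$. By Theorem \ref{SZ} it is isomorphic to $c_0$.

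(3)$\Rightarrow$(2). We may assume that $Y=c_0$ and use the notation of Proposition \ref{matrix}. Let $E$ be a closed subspace of a separable Banach space $X$, and let $F:E\to Y$ be $K$-convex and $1$-Lipschitz with $F(0)=0$. The functions $f_n=t_nF$ are convex and $1$-Lipschitz. We define their convex extensions $g_n$ inductively. Put
$$
h_n=\sum_{i<n}\alpha_{ni}g_i ,
$$
which is convex because $\alpha_{ni}\ge0$. With $\mathcal G_n$ as in Lemma \ref{sob}, choose $g_n\in\mathcal G_n$ so that $\varrho(h_n,g_n)\le\varrho(h_n,\mathcal G_n)+1/n$. By induction $\Lip(h_n)\le5(M_n-1)$ and $\Lip(g_n)\le5M_n$, and these numbers are bounded.

For $v\in E$ the sequence $(f_n(v)-h_n(v))_n$ equals $JF(v)$, so it tends to $0$. By Lemma \ref{sob}, $g_n-h_n\to0$ pointwise on $X$. We can therefore define
$$
G(x)=J^{-1}\big((g_n(x)-h_n(x))_n\big)\in Y .
$$
This function extends $F$, and $t_nG=g_n$ for all $n$, by induction. Hence $G$ is $K$-convex. Since $\sup_n|t_n(y)|$ is an equivalent norm on $Y$, the function $G$ is Lipschitz with a constant depending only on $K$.
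\end{proof}

Finally, adding directional derivatives determines both the space and the cone.

\begin{theorem}\label{main}
Let $K$ be a closed, normal and generating cone in a Banach space $Y$. The following are equivalent.
\begin{enumerate}[\rm(1)]
\item $K$ has the extension property, and every $K$-convex function on a linear space has directional derivatives at all points and in all directions.
\item $Y$ is order isomorphic to $c_0(\Gamma)$ with its usual cone, for some set $\Gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
(2)$\Rightarrow$(1). Decreasing sequences in the positive cone of $c_0(\Gamma)$ converge, so Lemma \ref{regular} gives the directional derivatives. A continuous function from a separable space into $c_0(\Gamma)$ takes values in $c_0(\Gamma_0)$ for a countable $\Gamma_0\subset\Gamma$. If it is Lipschitz and cone-convex, we extend it by Theorem \ref{separable} when $\Gamma_0$ is infinite, and coordinatewise when $\Gamma_0$ is finite.

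(1)$\Rightarrow$(2). By Lemma \ref{regular} decreasing sequences in $K$ converge. Hence every downward directed subset of $K$ is a Cauchy net, and so it converges to its infimum. By Theorem \ref{local}, $K$ has the Riesz decomposition property. Thus for $y\in Y$ the upper bounds of $\{0,y\}$ form a downward directed set, which therefore has a least element. Consequently $Y$, with the norm \eqref{reg}, is a Banach lattice with order continuous norm. It is a closed sublattice of $W$, and by Theorem \ref{local} the lattice $W$ is order isomorphic to the abstract $M$-space $L_1(\mu)^*$. Theorem \ref{known}(c) completes the proof.
\end{proof}

\begin{example}
The two conditions in Theorem \ref{main}(1) are independent, even among spaces isomorphic to $c_0$. The coordinatewise cones of $c$ and of
$$
\{y\in c:\ \lim y_n=(y_1+y_2)/2\}
$$
have the Riesz decomposition property, hence the extension property. The second of them is not a lattice cone. By Theorem \ref{main}, both admit cone-convex functions without directional derivatives. On the other hand, order the $c_0$-sum of a sequence of copies of the space of symmetric $2\times2$ matrices by positive semidefiniteness. Here directional derivatives exist by Lemma \ref{regular}, but the extension property fails by Theorem \ref{separable}.
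\end{example}

\end{document}
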